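\documentclass[aps,prx,onecolumn,notitlepage,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\newcommand{\n}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\vect}{\operatorname{vec}}

\begin{document}

\title{Reversible athermality of finite-dimensional quantum channels:\\
A short proof from Cauchy's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Badhani, Dhanuja G.S., and Das showed that the athermality of a finite-dimensional quantum channel is asymptotically reversible under Gibbs preserving superchannels. At every fixed error in $(0,1)$, the rates of parallel distillation, adaptive distillation, and parallel formation all equal $\beta/2$ times the free energy of the channel. We give a short, self-contained proof of this theorem. A stationarity condition for a single channel use yields an analytic family of Stinespring operators. The family is strictly contractive on one vertical line and is dominated by a multiple of the thermal channel on another. Cauchy's formula between the two lines gives both the adaptive strong converse and an explicit formation protocol with exponentially small error. The proof needs no R\'enyi divergence, data-processing inequality for relative entropy, additivity theorem, chain rule, convex duality, or de Finetti reduction. An example shows that the theorem does not extend to infinite dimensions without further assumptions.
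\end{abstract}

\maketitle

\section{Introduction}

Free energy sets the rate at which nonequilibrium quantum states can be converted into one another~\cite{BHO13}. Badhani, Dhanuja G.S., and Das~\cite{BGD25} carried this principle over to quantum processes. Their free object is the absolutely thermal channel $\T$, which replaces every input by the Gibbs state at inverse temperature $\beta$. The free energy of a channel $\n$ is $F^\beta[\n]=\beta^{-1}D[\n\|\T]$. Their main theorem~\cite[Theorem~3]{BGD25} says that identity channels can be distilled from $\n$, and spent to form $\n$, at the same rate $\frac{\beta}{2}F^\beta[\n]$.

Two parts of this theorem are difficult. One must bound every adaptive distillation protocol, even at error close to one. One must also find a single inexpensive channel that approximates $\n^{\otimes n}$ on all inputs, including entangled ones. The proof in~\cite{BGD25} treats both parts by citation. The first is the strong converse of Cooney, Mosonyi, and Wilde~\cite{CMW16}. It rests on data processing for sandwiched R\'enyi divergences, completely bounded $1\to\alpha$ norms~\cite{DJKR06}, and an exchange of the limit $\alpha\to1$ with the optimization over inputs. The second is referred to the equipartition theorem of Fawzi, Gao, and Rahaman~\cite{FGR25}, which uses vector-valued noncommutative $L_p$ spaces. That theorem smooths the output separately for each input, so a further step is needed to obtain one approximating channel. In related problems this step has been taken by post-selection~\cite{GW21,FBB21} or by a minimax argument~\cite{CJT24}.

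The shortest complete route that we know of combines~\cite{CMW16} with a recent filter of Gour~\cite[Theorems~2 and~4]{Gou26}. The filter turns a testing bound into an approximation by semidefinite duality and the Radon--Nikodym theorem for completely positive maps. The strong converse is now also known for arbitrary pairs of finite-dimensional channels~\cite{GJL26,WY26,SS26,ZW26}. Those results give a regularized rate, so an additivity theorem is still needed to reach $F^\beta[\n]$. In~\cite{GJL26,WY26}, adaptive strategies also require the R\'enyi chain rule of~\cite{FF21}.

\subsection{Main Results}

We prove the reversibility theorem for every finite-dimensional channel and every error $\varepsilon\in(0,1)$ (Theorem~\ref{thm:rev}), using none of the results above. We also prove the one-shot formulas of~\cite[Theorem~2]{BGD25}, with the rounding that integer dimensions require (Theorem~\ref{thm:oneshot}).

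Both difficult parts follow from one construction. Let $V$ be a Stinespring isometry of $\n$, let $\gamma$ be the Gibbs state, and let $r>D[\n\|\T]$. For a suitable input state $\rho$, with environment state $\sigma$, consider
\begin{equation*}
V(z)=e^{rz/2}\,(\gamma^{z/2}\otimes\sigma^{-z/2})\,V\rho^{z/2}.
\end{equation*}
A first-order expansion shows that $V(z)$ is a strict contraction just to the left of the imaginary axis. On the line $\operatorname{Re}z=1$, an orthogonality relation shows that it dilates a map dominated by $e^{r}\T$. Both properties are plainly multiplicative over parallel or sequential uses. Cauchy's formula therefore splits $n$ uses of $V=V(0)$ into a dominated part and an exponentially small part (Proposition~\ref{prop:key}). Table~\ref{tab:compare} lists what this replaces.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Route through~\cite{CMW16,Gou26}} & \textbf{This paper}\\
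\midrule
Locating the rate & Limit $\alpha\to1$ of optimized R\'enyi divergences\quad & One stationary point\\
From one use to $n$ uses\quad & Completely bounded $1\to\alpha$ norms & Products of operator norms\\
Adaptive converse & R\'enyi data processing & Cauchy's formula\\
Uniform approximation & Duality and Radon--Nikodym theorem & The same formula\\
\bottomrule
\end{tabular}
\caption{Tools for the upper bounds on the distillation and formation rates. The lower bounds are elementary on both routes.}
\label{tab:compare}
\end{table}

Several ingredients are borrowed. Interpolation between row and column norms, which underlies our two bounds on $V(z)$, was developed by Pisier~\cite{Pis96}. Analytic families built from complex powers of states are familiar in quantum information~\cite{Bei13}, and Wilde~\cite{Wil15} used one that contains a Stinespring isometry. Lemma~\ref{lem:input} is an analogue of the optimality condition for a capacity-achieving input~\cite{Gal68}, obtained with the usual log-determinant barrier~\cite{BV04}. Operator-norm approximation of dilations is central to~\cite{Gou26,GJL26,WY26}, and a bound of the form~\eqref{eq:test} for parallel tests appears in~\cite{GJL26}. The final rescaling and completion to a channel are taken from~\cite{Gou26}. The one-shot protocols follow~\cite{WW19,BGD25}, and Lemma~\ref{lem:stein} is standard~\cite{HP91,BS03}. Our contribution is to choose $V(z)$ by single-use stationarity and to derive both upper bounds directly from it.

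\subsection{Outline}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:family} constructs the analytic family and proves the two estimates. Section~\ref{sec:resource} deduces the one-shot and asymptotic theorems, and Section~\ref{sec:discussion} discusses the limits of the method. The Appendix proves two standard lemmas and gives the infinite-dimensional example.

\section{Preliminaries}\label{sec:prelim}

Except in Appendix~\ref{app:infinite}, $\n_{A'\to A}$ is a channel between finite-dimensional systems. The Gibbs state $\gamma=e^{-\beta\widehat H_A}/\tr e^{-\beta\widehat H_A}$, with $0<\beta<\infty$, is positive definite, and $\T(X)=\tr[X]\gamma$. We write $\|\cdot\|$ for the operator norm and for the norm of a vector, and we omit identities on spectator systems. For maps, $\mc M\le\mc K$ means that $\mc K-\mc M$ is completely positive. This is equivalent to the same order between their Choi operators.

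\textit{Divergences and distances}.--- Let $S(\rho)=-\tr[\rho\ln\rho]$ and $D(\omega\|\tau)=\tr[\omega(\ln\omega-\ln\tau)]$. The fidelity is $F(\omega,\tau)=\|\sqrt\omega\sqrt\tau\|_1^2$. With suprema over states $\psi_{RA'}$ and finite-dimensional references $R$, set
\begin{equation}
D_\star:=D[\n\|\T]=\sup_\psi D(\n(\psi)\|\psi_R\otimes\gamma),\qquad
P[\mc M,\mc K]=\sup_\psi\sqrt{1-F(\mc M(\psi),\mc K(\psi))}.
\end{equation}
We use two textbook facts about fidelity~\cite{Wat18}. First, it does not decrease under a partial trace, so pure states $\psi$ suffice in $P$. Second, $|\tr[\Lambda(\omega-\tau)]|\le\sqrt{1-F(\omega,\tau)}$ for $0\le\Lambda\le\one$.

\textit{Tests}.--- An \emph{adaptive test} with $n$ uses prepares a state and calls an unknown channel $n$ times. Between calls it applies arbitrary channels to the last output and a memory of any size. It ends with a measurement that accepts or rejects. We write $p(\mc M)$ for the acceptance probability when every call is to $\mc M$. A \emph{parallel test} is the special case $p(\mc M)=\tr[\Lambda\,\mc M^{\otimes n}(\psi)]$.

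The expression for $p$ makes sense with a different completely positive map in each call. It is then nonnegative and linear in each map. Replacing one call at a time gives
\begin{equation}\label{eq:monotone}
0\le\mc M\le\lambda\T\quad\Longrightarrow\quad p(\mc M)\le\lambda^n p(\T).
\end{equation}

\textit{A norm for thermal domination}.--- Any operator $W=\sum_jW_j\otimes|j\rangle$ from $A'$ to $AE$ defines a completely positive map $\n_W(X)=\tr_E[WXW^\dagger]$. With $\vect(K)=\sum_i|i\rangle\otimes K|i\rangle$, put
\begin{equation}
\widetilde W=\sum_j\vect(\gamma^{-1/2}W_j)\langle j|,\qquad \|W\|_\gamma=\|\widetilde W\|.
\end{equation}
This is a norm, because $W\mapsto\widetilde W$ is linear and injective. The Choi operator of $\n_W$ is $(\one\otimes\gamma^{1/2})\widetilde W\widetilde W^\dagger(\one\otimes\gamma^{1/2})$, and that of $\T$ is $\one\otimes\gamma$. Hence $\|W\|_\gamma$ does not depend on the orthonormal basis of $E$, and
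\begin{equation}\label{eq:dom}
\n_W\le\|W\|_\gamma^2\,\T.
\end{equation}
On $n$ copies we use the same notation, with $\gamma^{\otimes n}$ and $\T^{\otimes n}$ in place of $\gamma$ and $\T$. Since $W\mapsto\widetilde W$ respects tensor products, $\|W^{\otimes n}\|_\gamma=\|W\|_\gamma^n$.

\section{An analytic family of dilations}\label{sec:family}

Fix $r>D_\star$. Let $V=\sum_jK_j\otimes|j\rangle$ be a Stinespring isometry of $\n$ with linearly independent Kraus operators $K_j$. For an input state $\rho>0$, the environment state $\sigma_\rho=\tr_A[V\rho V^\dagger]$ has entries $\tr[K_j\rho K_k^\dagger]$. It is a Gram matrix of the linearly independent operators $K_j\rho^{1/2}$, so $\sigma_\rho>0$. We may thus define a Hermitian operator on $A'$ by
\begin{equation}
M(\rho)=V^\dagger(\one\otimes\ln\sigma_\rho-\ln\gamma\otimes\one)V-\ln\rho .
\end{equation}

\begin{lemma}\label{lem:input}
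There is a state $\rho>0$ such that every eigenvalue of $M(\rho)$ is less than $r$.
\end{lemma}
\begin{proof}
Let $\psi_{RA'}$ purify a state $\rho>0$. Then $S(\psi_R)=S(\rho)$. Also $S(\n(\psi))=S(\sigma_\rho)$, because $V\psi V^\dagger$ is pure. Therefore
\begin{equation}
f(\rho):=\tr[\rho M(\rho)]=S(\rho)-S(\sigma_\rho)-\tr[\n(\rho)\ln\gamma]
=D(\n(\psi)\|\psi_R\otimes\gamma)\le D_\star.
\end{equation}
Choose $\delta>0$ with $D_\star+\delta|A'|<r$. The continuous function $f(\rho)+\delta\ln\det\rho$ tends to $-\infty$ as $\rho$ approaches a singular state, so it has a maximizer $\rho>0$.

The derivative of $S$ at $\tau>0$ in a traceless Hermitian direction $X$ is $-\tr[X\ln\tau]$. The map $\rho\mapsto\sigma_\rho$ is linear and trace preserving. So the derivative of $f$ in such a direction is $\tr[XM(\rho)]$, while that of $\ln\det\rho$ is $\tr[X\rho^{-1}]$. At the maximizer it follows that
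\begin{equation}
M(\rho)+\delta\rho^{-1}=\kappa\one
\end{equation}
for some real $\kappa$. In particular, $M(\rho)\le\kappa\one$. Multiplying by $\rho$ and taking the trace gives $\kappa=f(\rho)+\delta|A'|<r$.
\end{proof}

Fix this $\rho$, write $\sigma=\sigma_\rho$, and define the entire function
\begin{equation}\label{eq:family}
V(z)=e^{rz/2}\,(\gamma^{z/2}\otimes\sigma^{-z/2})\,V\rho^{z/2},\qquad V(0)=V.
\end{equation}
Changing $\operatorname{Im}z$ multiplies $V(z)$ on both sides by unitaries. Thus $\|V(z)\|$ depends only on $\operatorname{Re}z$, and it is bounded on vertical strips of finite width.

\begin{lemma}\label{lem:lines}
There are $s,\theta\in(0,1)$ such that, for all real $t$,
\begin{equation}
\|V(-s+it)\|\le\theta,\qquad \|V(1+it)\|_\gamma=e^{r/2}.
\end{equation}
\end{lemma}
\begin{proof}
Since $V^\dagger V=\one$, expansion at $s=0$ gives
\begin{equation}
V(-s)^\dagger V(-s)=e^{-rs}\rho^{-s/2}V^\dagger(\gamma^{-s}\otimes\sigma^{s})V\rho^{-s/2}
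=\one+s\,(M(\rho)-r\one)+O(s^2).
\end{equation}
By Lemma~\ref{lem:input}, this positive operator has norm less than one for small $s>0$. This proves the first claim.

For the second, take the basis of $E$ to be an eigenbasis of $\sigma$, with eigenvalues $\mu_j$. In this basis $\tr[K_j\rho K_k^\dagger]=\mu_j\delta_{jk}$, so the operators $L_j=\mu_j^{-1/2}K_j\rho^{1/2}$ are orthonormal in the Hilbert--Schmidt inner product. For $W=V(1+it)$, column $j$ of $\widetilde W$ is $e^{r/2}\vect(\gamma^{it/2}L_j\rho^{it/2})$ up to a phase. These columns are orthogonal, and each has length $e^{r/2}$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $r>D_\star$, and let $s,\theta$ be as in Lemma~\ref{lem:lines}. The following hold for every $n\ge1$.

(a) Every adaptive test with $n$ uses satisfies
\begin{equation}\label{eq:test}
s\sqrt{p(\n)}\le e^{nr/2}\sqrt{p(\T)}+\theta^n .
\end{equation}

(b) There is a channel $\mc E_n$ such that
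\begin{equation}\label{eq:sim}
\mc E_n\le(1+s^{-2}e^{nr})\,\T^{\otimes n},\qquad P[\mc E_n,\n^{\otimes n}]\le2\sqrt{\theta^n/s}.
\end{equation}
\end{proposition}
\begin{proof}
Let $g$ be an entire function with values in a finite-dimensional space, bounded on $-s\le\operatorname{Re}z\le1$. Integrate $e^{z^2}g(z)/z$ around the rectangle with corners $1\pm ih$ and $-s\pm ih$, and let $h\to\infty$. The horizontal sides contribute nothing in the limit, so Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
g(0)=I_1-I_{-s},\qquad I_a:=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{e^{(a+it)^2}}{a+it}\,g(a+it)\,dt .
\end{equation}
For $a\in\{1,-s\}$, the scalar factor in the integrand has modulus at most $e^{1-t^2}/s$. Since $e\sqrt\pi<2\pi$, every norm $\|\cdot\|_\bullet$ satisfies
\begin{equation}\label{eq:average}
\|I_a\|_\bullet\le s^{-1}\sup_t\|g(a+it)\|_\bullet .
\end{equation}

(a) Purify the initial state of the test to $|\phi\rangle$. Dilate its intermediate channels to isometries $U_1,\dots,U_{n-1}$, keeping the added systems in the memory. Let $\Lambda$ be the accepting effect. For $W:A'\to AE$, set
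\begin{equation}
\Psi(W)=\Lambda^{1/2}\,W\,U_{n-1}\,W\cdots U_1\,W|\phi\rangle ,
\end{equation}
where each factor $W$ creates its own copy of $E$, on which nothing else acts. This vector is a polynomial in the entries of $W$. Tracing out the copies of $E$ shows that $\|\Psi(W)\|^2=p(\n_W)$. Submultiplicativity of the operator norm, and Eqs.~\eqref{eq:monotone} and~\eqref{eq:dom}, give respectively
\begin{equation}
\|\Psi(W)\|\le\|W\|^n,\qquad \|\Psi(W)\|\le\|W\|_\gamma^n\sqrt{p(\T)} .
\end{equation}
Take $g(z)=\Psi(V(z))$, so that $\|g(0)\|=\sqrt{p(\n)}$. Lemma~\ref{lem:lines} and Eq.~\eqref{eq:average} give $s\|I_1\|\le e^{nr/2}\sqrt{p(\T)}$ and $s\|I_{-s}\|\le\theta^n$. Now Eq.~\eqref{eq:cauchy} gives Eq.~\eqref{eq:test}.

(b) Take $g(z)=V(z)^{\otimes n}$ and put $\eta=\theta^n/s$. Lemma~\ref{lem:lines} and Eqs.~\eqref{eq:cauchy} and~\eqref{eq:average} give
\begin{equation}
\|I_1\|_\gamma\le e^{nr/2}/s,\qquad \|I_1-V^{\otimes n}\|=\|I_{-s}\|\le\eta .
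\end{equation}
Thus $W=I_1/(1+\eta)$ is a contraction, and
\begin{equation}
\mc E_n(X)=\n_W(X)+\tr[(\one-W^\dagger W)X]\,\gamma^{\otimes n}
\end{equation}
is a channel. Its first term is at most $s^{-2}e^{nr}\T^{\otimes n}$ by Eq.~\eqref{eq:dom}. Its second term is at most $\T^{\otimes n}$, since $X\mapsto\tr[W^\dagger WX]\gamma^{\otimes n}$ is completely positive.

For the distance bound we may assume $\eta<1$. If $W'$ dilates the second term, then $W\oplus W'$ and $V^{\otimes n}\oplus0$ dilate $\mc E_n$ and $\n^{\otimes n}$, where the direct sum is over environments. Hence, for every pure input $\psi$,
\begin{equation}
\sqrt{F(\mc E_n(\psi),\n^{\otimes n}(\psi))}\ge|\langle\psi|(V^{\otimes n})^\dagger W|\psi\rangle|\ge\frac{1-\eta}{1+\eta}.
\end{equation}
Therefore $P[\mc E_n,\n^{\otimes n}]^2\le4\eta/(1+\eta)^2\le4\eta$.
\end{proof}

\section{Distillation and formation of athermality}\label{sec:resource}

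\textit{Golden units and free protocols}.--- The unit of resource in~\cite{BGD25} is the identity channel $\id_m$ on an $m$-dimensional system with a trivial Hamiltonian. Its thermal channel is $\mc R^\pi(X)=\tr[X]\one/m$.

A superchannel applies a preprocessing and a postprocessing channel, joined by a memory, around its argument. It is Gibbs preserving if it maps the thermal channel of the given resource to that of the target. A \emph{parallel protocol} with $n$ uses is a superchannel applied to $\mc M^{\otimes n}$. An \emph{adaptive protocol} is any circuit of channels that makes $n$ successive calls to $\mc M$. In either case we write $\Theta(\mc M)$ for the resulting channel, and we call a distillation protocol free if $\Theta(\T)=\mc R^\pi$. No other condition is placed on its intermediate channels.

\begin{definition}[Distillation and formation]
Let $\varepsilon\in[0,1]$. The yield $\Dist^{\varepsilon}_{n,\parallel}$ is the supremum of $\ln m$ over free parallel protocols with $n$ uses and $P[\Theta(\n),\id_m]\le\varepsilon$. The yield $\Dist^\varepsilon_{n,\rm ad}$ is defined in the same way with adaptive protocols. The cost $\Cost^\varepsilon_n$ is the infimum of $\ln m$ over superchannels $\Theta$ with $\Theta(\mc R^\pi)=\T^{\otimes n}$ and $P[\Theta(\id_m),\n^{\otimes n}]\le\varepsilon$.
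\end{definition}

\begin{lemma}\label{lem:convert}
Let $m,n\ge1$ be integers and $\varepsilon\in[0,1]$.

(a) A free parallel (adaptive) protocol distills $\id_m$ from $n$ uses of $\n$ with error at most $\varepsilon$ if and only if some parallel (adaptive) test with $n$ uses has $p(\n)\ge1-\varepsilon^2$ and $p(\T)\le m^{-2}$.

(b) A Gibbs preserving superchannel forms $\n^{\otimes n}$ from $\id_m$ with error at most $\varepsilon$ if and only if some channel $\mc E$ has $\mc E\le m^2\T^{\otimes n}$ and $P[\mc E,\n^{\otimes n}]\le\varepsilon$.
\end{lemma}
The proof is in Appendix~\ref{app:convert}. For $n=1$, the two conditions correspond to the hypothesis-testing and smooth max-relative entropies,
\begin{align}
D_H^{\varepsilon}[\n\|\T]&=-\ln\min\{p(\T):\ \text{one-use tests with }p(\n)\ge1-\varepsilon\},\\
D_\infty^{\varepsilon}[\n\|\T]&=\ln\min\{\lambda:\ \mc E\le\lambda\T\text{ for a channel }\mc E\text{ with }P[\mc E,\n]\le\varepsilon\}.
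\end{align}

\begin{theorem}[One-shot yield and cost]\label{thm:oneshot}
For every finite-dimensional channel $\n$ and every $\varepsilon\in[0,1]$, with the convention $\lfloor\infty\rfloor=\infty$,
\begin{equation}
\Dist^\varepsilon_{1,\parallel}=\ln\Big\lfloor e^{\frac12D_H^{\varepsilon^2}[\n\|\T]}\Big\rfloor,\qquad
\Cost^\varepsilon_1=\ln\Big\lceil e^{\frac12D_\infty^{\varepsilon}[\n\|\T]}\Big\rceil .
\end{equation}
\end{theorem}
\begin{proof}
Both minima above are attained by compactness. For the first, one may take a pure input with $|R|=|A'|$. Now choose the largest integer $m$ allowed by Lemma~\ref{lem:convert}(a) and the smallest allowed by Lemma~\ref{lem:convert}(b).
\end{proof}

The formulas in~\cite[Theorem~2]{BGD25} omit the rounding, which has no effect on rates. The last ingredient is the direct part of quantum Stein's lemma for states. Its short proof is recalled in Appendix~\ref{app:stein}.

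\begin{lemma}\label{lem:stein}
For every $r<D_\star$ there are parallel tests with $n$ uses such that $p_n(\T)\le e^{-nr}$ and $p_n(\n)\to1$.
\end{lemma}

\begin{theorem}[Reversibility]\label{thm:rev}
For every finite-dimensional channel $\n$ and every $\varepsilon\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}\frac{\Dist^\varepsilon_{n,\parallel}}n
=\lim_{n\to\infty}\frac{\Dist^\varepsilon_{n,\rm ad}}n
=\lim_{n\to\infty}\frac{\Cost^\varepsilon_n}n
=\frac12D[\n\|\T]=\frac\beta2F^\beta[\n].
\end{equation}
\end{theorem}
\begin{proof}
\textit{Upper bounds}.--- Let $r>D_\star$. If a free adaptive protocol distills $\id_m$ with error at most $\varepsilon$, then Lemma~\ref{lem:convert}(a) and Eq.~\eqref{eq:test} give
\begin{equation}\label{eq:converse}
s\sqrt{1-\varepsilon^2}\le e^{nr/2}/m+\theta^n .
\end{equation}
Since $\theta^n\to0$, we get $\Dist^\varepsilon_{n,\parallel}\le\Dist^\varepsilon_{n,\rm ad}\le nr/2+O(1)$. For large $n$, the channel $\mc E_n$ of Eq.~\eqref{eq:sim} is within $\varepsilon$ of $\n^{\otimes n}$. Lemma~\ref{lem:convert}(b) with $m=\lceil(1+s^{-2}e^{nr})^{1/2}\rceil$ then gives $\Cost^\varepsilon_n\le nr/2+O(1)$.

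\textit{Lower bounds}.--- All three quantities are nonnegative, so we may assume $D_\star>0$. Let $0<r<D_\star$ and take the tests of Lemma~\ref{lem:stein}. For large $n$, Lemma~\ref{lem:convert}(a) applies with $m=\lfloor e^{nr/2}\rfloor$. Hence $\Dist^\varepsilon_{n,\rm ad}\ge\Dist^\varepsilon_{n,\parallel}\ge nr/2-O(1)$.

Next, let $\mc E\le m^2\T^{\otimes n}$ be a channel within $\varepsilon$ of $\n^{\otimes n}$. The same parallel test accepts $\mc E$ with probability at least $p_n(\n)-\varepsilon$ and at most $m^2e^{-nr}$. Since $p_n(\n)-\varepsilon\to1-\varepsilon>0$, Lemma~\ref{lem:convert}(b) gives $\Cost^\varepsilon_n\ge nr/2-O(1)$.

In each bound, divide by $n$, let $n\to\infty$, and then let $r\to D_\star$.
\end{proof}

\subsection{Remarks on the scope of the theorem}

The rates in~\cite{BGD25} are the upper or lower limits of the three sequences in Theorem~\ref{thm:rev}, so their theorem follows. We do not need their assumption $|A'|=|A|$. Our converse allows arbitrary intermediate channels, and our distillation protocol is parallel. The rate is therefore the same for any narrower class of adaptive protocols that contains the parallel ones.

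Equation~\eqref{eq:converse} also shows that the fidelity $1-\varepsilon^2$ of distillation at any rate above $D_\star/2$ decays exponentially. By Eq.~\eqref{eq:sim}, formation at any such rate is possible with exponentially small error.

The preliminaries of~\cite{BGD25} allow separable Hilbert spaces, but the result of~\cite{CMW16} on which their theorem rests is finite-dimensional. Some restriction is necessary: Appendix~\ref{app:infinite} gives an infinite-dimensional square channel of finite free energy for which the conclusion fails. The infinite-dimensional theorem of~\cite{FGR25} assumes a finite R\'enyi divergence of some order $\alpha>1$. We do not treat that setting.

\section{Discussion}\label{sec:discussion}

The adaptive converse and the formation protocol come from the same identity, Eq.~\eqref{eq:cauchy}, applied once to the final vector of a test and once to a tensor power. The only optimization needed for these two bounds is over the input to a single use. Its stationarity condition is an operator inequality, so it holds for every input that a protocol might supply. This is why entangled and adaptive inputs need no separate argument.

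The proof uses the replacer form of $\T$ in the orthogonality relation of Lemma~\ref{lem:lines} and in the completion of $W$ to a channel. It does not give the results of~\cite{GJL26,WY26,SS26,ZW26} for general pairs of channels, where trace-preserving formation at the Stein rate can fail~\cite{Gou26}. It also does not identify the optimal strong converse exponent, which was found in~\cite{CMW16}. As in~\cite[Theorem~3]{BGD25}, the formation statement concerns parallel uses only.

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:convert}}\label{app:convert}

For $m=1$ we have $\id_1=\mc R^\pi$. Both conditions in (a) then always hold. Both conditions in (b) say that $P[\T^{\otimes n},\n^{\otimes n}]\le\varepsilon$, because the only channel dominated by $\T^{\otimes n}$ is $\T^{\otimes n}$ itself.

Let $m\ge2$, and let $\Phi$ be the maximally entangled state of Schmidt rank $m$. The \emph{$\Phi$-test} applies a channel to half of $\Phi$ and accepts with the effect $\Phi$. It accepts $\id_m$ with probability $1$ and $\mc R^\pi$ with probability $m^{-2}$. Since $\mc R^\pi$ is the uniform mixture of the $m^2$ Weyl unitary channels, one of which is $\id_m$, there is a channel $\mc Q$ with
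\begin{equation}\label{eq:weyl}
\mc R^\pi=m^{-2}\id_m+(1-m^{-2})\mc Q .
\end{equation}

(a) Given a protocol $\Theta$, apply the $\Phi$-test to the channel it produces. The result is a test of the same type as $\Theta$, with $p(\T)=m^{-2}$ and $p(\n)=F(\Theta(\n)(\Phi),\Phi)\ge1-\varepsilon^2$.

Conversely, suppose a test is given. By accepting a suitable random fraction of its rejections, we can make $p(\T)=m^{-2}$ without lowering $p(\n)$. Run this test, and then apply $\id_m$ to the target input if it accepts and $\mc Q$ if it rejects. Equation~\eqref{eq:weyl} gives $\Theta(\T)=\mc R^\pi$. For every pure $\psi$ we have $\langle\psi|\Theta(\n)(\psi)|\psi\rangle\ge p(\n)\ge1-\varepsilon^2$.

(b) Given $\Theta$, take $\mc E=\Theta(\id_m)$. By Eq.~\eqref{eq:weyl}, $m^2\T^{\otimes n}-\mc E=(m^2-1)\Theta(\mc Q)$ is completely positive.

Conversely, given $\mc E$, the map $\mc E'=(m^2\T^{\otimes n}-\mc E)/(m^2-1)$ is a channel. Run the $\Phi$-test on the supplied channel, and then apply $\mc E$ if it accepts and $\mc E'$ if it rejects. This superchannel sends $\id_m$ to $\mc E$, and it sends $\mc R^\pi$ to $m^{-2}\mc E+(1-m^{-2})\mc E'=\T^{\otimes n}$. \qed

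\subsection{Proof of Lemma~\ref{lem:stein}}\label{app:stein}

The result is due to Hiai and Petz~\cite{HP91}. We use two typical projectors, as in~\cite{BS03}. Choose $\psi$ such that $\omega=\n(\psi)$ and $\tau=\psi_R\otimes\gamma$ satisfy $D(\omega\|\tau)=r+2\delta$ with $\delta>0$. Restrict $R$ to the support of $\psi_R$, so that $\tau>0$. Put $u=S(\omega)$ and $v=-\tr[\omega\ln\tau]$, so that $v-u=r+2\delta$.

Let $\Pi$ be the spectral projector of $\omega^{\otimes n}$ for eigenvalues at least $e^{-n(u+\delta)}$. Let $Q$ be the spectral projector of $\tau^{\otimes n}$ for eigenvalues at most $e^{-n(v-\delta)}$. The weak law of large numbers, applied in the eigenbases of $\omega$ and of $\tau$ respectively, gives $\tr[\Pi\omega^{\otimes n}]\to1$ and $\tr[Q\omega^{\otimes n}]\to1$.

Use the input $\psi^{\otimes n}$ and the effect $Q\Pi Q$. Since $\tr\Pi\le e^{n(u+\delta)}$,
\begin{equation}
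p_n(\T)=\tr[\Pi Q\tau^{\otimes n}Q]\le e^{-n(v-\delta)}\tr\Pi\le e^{-nr}.
\end{equation}
Write $\xi=(\omega^{\otimes n})^{1/2}$, and let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. The identity $\one-\Pi Q=(\one-\Pi)+\Pi(\one-Q)$ gives
\begin{equation}
\sqrt{p_n(\n)}=\|\Pi Q\xi\|_2\ge1-\|(\one-\Pi)\xi\|_2-\|(\one-Q)\xi\|_2 .
\end{equation}
The right-hand side tends to one. \qed

\subsection{Failure in infinite dimensions}\label{app:infinite}

Let $A'$ and $A$ have the orthonormal basis $\{|x\rangle:x=1,2,\dots\}$, and let $\beta\widehat H_A=\ln2\sum_xx|x\rangle\langle x|$. Then $\gamma=\sum_x2^{-x}|x\rangle\langle x|$. Define
\begin{equation}
\n(X)=\sum_x\langle x|X|x\rangle\,\omega_x,\qquad
\omega_x=\Big(1-\frac1x\Big)\gamma+\frac1x|x\rangle\langle x| .
\end{equation}
Convexity of the relative entropy gives $D(\omega_x\|\gamma)\le x^{-1}\ln2^x=\ln2$. For any input, the outputs of $\n$ and $\T$ have the form $\sum_xq_x\psi_R^x\otimes\omega_x$ and $\sum_xq_x\psi^x_R\otimes\gamma$, with probabilities $q_x$ and states $\psi^x_R$. Joint convexity, which is used only in this example, then gives $D[\n\|\T]\le\ln2$.

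Now send $|2n\rangle$ into each of $n$ parallel uses. Measure the outputs in the energy basis, and accept if any outcome equals $2n$. This test has
\begin{equation}
p(\n)\ge1-\Big(1-\frac1{2n}\Big)^n\ge1-e^{-1/2},\qquad p(\T)\le n4^{-n}.
\end{equation}
The proof of Lemma~\ref{lem:convert}(a) does not use the dimensions of $A'$ and $A$. It yields $m=\lfloor2^n/\sqrt n\rfloor$ at error $\varepsilon=e^{-1/4}$. The parallel distillation rate at this error is thus at least $\ln2$, whereas $\frac12D[\n\|\T]\le\frac12\ln2$.

\end{document}
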